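\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Ps}{\Pi_H^{\mathrm{safe}}}
\newcommand{\tmin}{\theta_{\min}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\ghost}{\textsc{GhostOGD}\xspace}
\newcommand{\replay}{\textsc{ReplayGhost}\xspace}
\newcommand{\safe}{\textsc{SafeGhost}\xspace}
\newcommand{\procbox}[1]{\begin{center}\fbox{\begin{minipage}{.9\textwidth}#1\end{minipage}}\end{center}}

\title{Safe online control with adversarial costs\\ against arbitrary nonlinear policies}
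\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the control of a known linear system with i.i.d.\ disturbances, adversarially changing convex costs, and hard convex constraints. The standard benchmark for this problem is the best linear controller, which can be suboptimal by a constant in every round, and Li, Das and Li (2021) left nonlinear benchmarks open. We obtain regret $O(\sqrt{T\log T})$ over $T$ rounds against every safe controller whose state--input distribution settles at a rate of $t^{-1/2}$ or faster. The comparator need not be continuous or parametric, and the bound has no explicit dependence on the dimension. One algorithm, \replay, handles input constraints without knowing the disturbance distribution. Another, \safe, uses this distribution to enforce joint constraints on states and inputs in every round. For strongly convex costs, both have regret $O(\log^2T)$ against all safe controllers with logarithmic memory. Neither runs in polynomial time, and we prove that this is unavoidable when the costs are accessed through a first-order oracle.
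\end{abstract}

\section{Introduction}
Steering a linear dynamical system under changing objectives is a basic problem shared by control theory and online learning. It models tasks such as cooling a data center while energy prices fluctuate: the physics is known, the load is random, the objective is unpredictable, and some limits must never be exceeded. Performance is measured by regret, so a guarantee is only as meaningful as the class of controllers it refers to. This paper shows that, for i.i.d.\ disturbances, essentially no structural restriction on that class is needed.

Most of the theory compares the learner with \emph{linear} controllers. Regret $\widetilde O(\sqrt T)$ is known for quadratic costs \citep{CHK18}, for general convex costs \citep{ABH19}, and for unknown dynamics \citep{CCK22}, while strongly convex costs allow polylogarithmic regret \citep{AHS19}. \citet{LDL21} obtained $\widetilde O(\sqrt T)$ regret while satisfying hard constraints on states and inputs. Outside the unconstrained quadratic case, however, the best controller is rarely linear. Suppose that the states are independent and uniform on $\{\pm1,\pm2\}$ and that the cost is $|u|+\frac12(u-x)^2$. Soft thresholding is optimal, and every affine controller loses at least $1/20$ per round to it. \citet{LDL21} note that optimal constrained policies may be nonlinear and leave such benchmarks, as well as strongly convex costs, for future work.

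The apparent obstacle is that the class of nonlinear policies is enormous. Even Lipschitz functions of the state have metric entropy exponential in the dimension. \citet{NO20} overcame a similar obstacle in adversarial contextual bandits. They run one online learner at \emph{every} context, feed all of them estimates built from the same observation, and use an independent \emph{ghost sample} of the context to identify the regret with the average regret of these learners. The size of the policy class then plays no role. We carry their idea over to control, taking a window of recent disturbances as the context. This raises three new difficulties: an input affects the costs at later, overlapping contexts; a comparator may remember the entire past; and state constraints couple the contexts and make it dangerous to change policies.

Our results are as follows. We prove a regret bound of order $\sqrt{T\log T}+\Delta_T$ against every safe causal controller. Here $\Delta_T$ measures how far the comparator is from stationarity, and it is bounded for any geometrically ergodic feedback law. Both terms are necessary, up to the logarithm. Our learner never violates the constraints, which answers the question of \citet{LDL21}. For strongly convex costs, the regret is $O(\log^2T)$ against safe controllers with logarithmic memory. Finally, we show that competing with memory $H$ takes about $T^H$ calls to the cost oracle, even without state constraints.

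Several other works enlarge the linear benchmark. \citet{HL25} and \citet{HHAL26} compete with the steady states of constant inputs and of affine controllers. \citet{SJ24} treat nonlinear baselines for an unknown scalar system with a fixed quadratic cost. \citet{Xu26} competes with general policy classes by tracking counterfactual trajectories. That work allows adversarial disturbances, under which some dependence on the size of the class is unavoidable (Section~\ref{sec:disc}). In finite Markov decision processes, \citet{EKM09} run one learner per state, assuming that all policies mix. In offline optimization, the convexity of the cost in a nonlinear disturbance-feedback policy is used by \citet{SB09}, and gradient methods over all non-anticipative policies are studied by \citet{BRS09} and \citet{ZJ25}. We know of no earlier $\widetilde O(\sqrt T)$ bound for adversarial costs against the class considered here, with or without constraints.

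Section~\ref{sec:prelim} sets up the problem, Section~\ref{sec:main} gives the algorithms and their guarantees, and Section~\ref{sec:analysis} contains the analysis. Limitations are discussed in Section~\ref{sec:disc}.

\paragraph{Notation.} For vectors and matrices, $\norm{\cdot}$ is the Euclidean and the operator norm. For a state--input pair $y=(x,u)$ we set $\norm{y}=\norm{x}+\norm{u}$, and $W_1$ is the Wasserstein distance for this norm. We write $z_{a:b}=(z_a,\dots,z_b)$.

\section{Preliminaries}\label{sec:prelim}
The environment fixes cost functions $c_1,\dots,c_T$ in advance, where $T\ge2$. Starting from $x_1=0$, round $t$ proceeds as follows:
\begin{enumerate}
\item the learner sees the state $x_t\in\R^d$ and picks an input $u_t\in U\subset\R^p$,
\item it pays $c_t(y_t)$, where $y_t=(x_t,u_t)$, and from now on may query values and subgradients of $c_t$,
\item an independent disturbance $w_t\sim\mu$ is drawn, and $x_{t+1}=Ax_t+Bu_t+w_t$.
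\end{enumerate}
The matrices $A,B$ are known, so past disturbances can be read off the states. A \emph{controller} $\K$ is any sequence of measurable rules that choose $u_t^\K\in U$ from $w_{1:t-1}$ and an independent random seed. It may be designed with knowledge of $\mu$ and of all the costs. Given a closed convex set $\C\subseteq\R^d\times U$, we call a controller (or the learner) \emph{safe} if all its state--input pairs lie in $\C$ almost surely. The regret against $\K$ is
\[
R_T(\K)=\E\sum_{t=1}^T\bigl(c_t(y_t)-c_t(y_t^\K)\bigr).
\]

Let $\nu_t$ be the law of $y_t^\K$. The \emph{transient} of $\K$ is
\[
\Delta_T(\K)=\inf_\nu\sum_{t=1}^TW_1(\nu_t,\nu),
\]
where $\nu$ ranges over probability distributions. It is bounded if $\nu_t$ converges geometrically, and of order $\sqrt T$ if $\nu_t$ converges at rate $t^{-1/2}$. Every regret bound must pay for it. Indeed, take $x_{t+1}=u_t$, $U=[-1,1]$ and $c_t(x,u)=\pm u$ with independent random signs, so that any learner has expected cost zero. A controller that opposes the signs for $\tau$ rounds and then plays zero gains $\tau$ and has $\Delta_T\le2\tau$. In the same example, the best constant input gains $\Omega(\sqrt T)$.

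Let $\Pi_H$ be the set of all measurable maps $\pi:(\R^d)^H\to U$. We call these maps \emph{policies} and their arguments \emph{contexts}. A controller has \emph{memory $H$} if some $\pi\in\Pi_H$ satisfies $\|u_t^\K-\pi(w_{t-H:t-1})\|\le D/T$ almost surely for all $t>H$, where $D$ bounds the diameter of $U$. For example, a Lipschitz feedback law whose closed loop is a contraction has memory $O(\log T)$.

We assume that $U$ is compact and convex and contains the origin, that $\norm{w_t}\le W$ for some $W>0$, and that $\|A^k\|\le\kappa\rho^k$ for all $k\ge0$ and some $\rho\in(0,1)$. If $\C$ is bounded, it is enough to know a stabilizing gain $K$, since the substitution $v=u+Kx$ then puts the problem in this form. Define
\[
\Gamma=1+\frac{\kappa\norm B}{1-\rho},\qquad X=\frac{\kappa(\norm BD+W)}{1-\rho},\qquad m=\left\lceil\frac{\log(\kappa T)}{\log(1/\rho)}\right\rceil .
\]
Then $1+\sum_{k\ge1}\|A^{k-1}B\|\le\Gamma$ and all states have norm at most $X$. Since $\|A^m\|\le1/T$, every trajectory satisfies
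\begin{equation}\label{eq:trunc}
\Bigl\|x_t-\sum_{k=1}^mA^{k-1}(Bu_{t-k}+w_{t-k})\Bigr\|=\norm{A^mx_{t-m}}\le\frac XT\qquad(t>m).
\end{equation}
On $\{\norm x\le X\}\times U$, the costs are assumed to have measurable subgradients with $\norm{\nabla_xc_t}\le G$, $\norm{\nabla_uc_t}\le G$ and
\begin{equation}\label{eq:convex}
c_t(y')\ge c_t(y)+\ip{\nabla c_t(y)}{y'-y}+\frac\alpha2\norm{u'-u}^2
\end{equation}
for some $\alpha\ge0$. The case $\alpha=0$ is ordinary convexity. In particular, $c_t$ is $G$-Lipschitz, and the costs of any two controllers differ by at most $GD\Gamma$ in each round. Our $O(\cdot)$ notation hides factors depending only on $G,D,W,\norm B,\kappa,\rho$ and, where they are used, on $\alpha$ and the margin $\sigma$ of Section~\ref{sec:safe}.

A policy $\pi\in\Pi_H$ can be simulated on any disturbance sequence $z$ by setting
\[
u_s^\pi(z)=\pi(z_{s-H:s-1}),\qquad x_s^\pi(z)=\sum_{k=1}^mA^{k-1}\bigl(Bu_{s-k}^\pi(z)+z_{s-k}\bigr),\qquad y_s^\pi=(x_s^\pi,u_s^\pi).
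\]
The pair $y_s^\pi(z)$ is affine in $\pi$ and depends only on $z_{s-H-m:s-1}$. Simulated states also have norm at most $X$. Our ghost sample is a two-sided i.i.d.\ sequence $Z=(Z_s)_{s\in\mathbb Z}$ with marginal $\mu$, independent of everything else. It defines the \emph{ghost loss} and the set of \emph{safe policies}:
\[
L_t(\pi)=\E_Z\,c_t\bigl(y_0^\pi(Z)\bigr),\qquad \Ps=\{\pi\in\Pi_H:\ y_0^\pi(Z)\in\C\text{ a.s.}\}.
\]
We regard policies as elements of $L^2(\mu^H;\R^p)$, with inner product $\ip\cdot\cdot_\mu$ and norm $\norm\cdot_\mu$. The set $\Ps$ is convex. It is also closed, because a convergent sequence in $L^2$ has an almost surely convergent subsequence.

\section{Algorithms and main results}\label{sec:main}
Both algorithms run online gradient descent \citep{Zin03} at all contexts at once. This requires a gradient estimate at every context, although almost none of them will ever be observed. We obtain one by splicing the context into a short string of other disturbances and simulating the current policy on the result.

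\procbox{\textbf{Spliced gradient estimator}\\
\textbf{Input:} cost $c_t$, policy $\pi$, context $h\in(\R^d)^H$, padding $\xi\in(\R^d)^{2m}$.
\begin{enumerate}
\item Set $z_{-H-m:-H-1}=\xi_{1:m}$, \ $z_{-H:-1}=h$, \ $z_{0:m-1}=\xi_{m+1:2m}$.
\item Return $\displaystyle \widehat g_t(h;\pi,\xi)=\nabla_uc_t\bigl(y_0^\pi(z)\bigr)+\sum_{k=1}^m(A^{k-1}B)^\top\nabla_xc_t\bigl(y_k^\pi(z)\bigr)$.
\end{enumerate}}

The same padding serves all contexts, and $\norm{\widehat g_t}\le G\Gamma$. The estimates are used in the following template.

\procbox{\textbf{Algorithm 1:} \ghost\\
\textbf{Parameters:} memory $H\ge1$, epoch length $n\ge2m$, step sizes $\eta_j$.\\
\textbf{Initialization:} set $\pi_0=\pi_1=0$ and play zero in the first $H+m$ rounds.\\
\textbf{For} $j=1,2,\dots$, until round $T$ is reached:
\begin{enumerate}
\item follow $\pi_j$ in the rounds $I_j=\{H+m+(j-1)n+1,\dots,H+m+jn\}$,
\item form a gradient estimate $g_j$ for $\sum_{t\in I_j}L_t$ at $\pi_j$,
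\item let $\pi_{j+1}$ be the projection of $\pi_j-\eta_jg_j$ onto $\Ps$ in $\norm\cdot_\mu$.
\end{enumerate}}

We use either the \emph{constant} step size $\eta_j=D/(G\Gamma\sqrt{nT})$ or, if $\alpha>0$, the \emph{decreasing} step sizes $\eta_j=1/(\alpha nj)$. The two variants below specify the first two steps.

\subsection{Algorithm for input constraints: \replay}
Suppose first that $\C=\R^d\times U$. The projection then acts separately on each context and does not depend on $\mu$. For the padding, we replay disturbances that have already left the learner's memory window. Specifically, \replay takes $n=2m$, plays $u_t=\pi_j(w_{t-H:t-1})$ for $t\in I_j$, and sets, for every $h$,
\begin{equation}\label{eq:replay}
g_j(h)=\sum_{t\in I_j}\widehat g_t\bigl(h;\pi_j,w_{(j-1)n+1:jn}\bigr),\qquad
\pi_{j+1}(h)=\operatorname{Proj}_U\bigl(\pi_j(h)-\eta_jg_j(h)\bigr).
\end{equation}
The algorithm is deterministic and needs neither knowledge of $\mu$ nor a simulator.

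\begin{theorem}\label{thm:replay}
Let $\C=\R^d\times U$.
\begin{enumerate}
\item[(a)] With $H=m+\lceil\sqrt{mT}\rceil$ and the constant step size, \replay satisfies, for every controller $\K$,
\[
R_T(\K)\le5GD\Gamma\bigl(\sqrt{mT}+m\bigr)+(m+2)GX+2G\Delta_T(\K).
\]
\item[(b)] With any $H$, its regret against every controller with memory $H$ is $O(\sqrt{T\log T}+H)$ for the constant step size, and $O(\log^2T+H)$ for the decreasing step sizes.
\end{enumerate}
\end{theorem}

The policies can be evaluated recursively on demand, as in \citet{ZJ25}. Every context reached by the recursion \eqref{eq:replay} is a string of $H$ observed disturbances. Storing the computed values therefore limits the total number of oracle calls to $(m+1)T^{H+1}$.

\subsection{Algorithm for state and input constraints: \safe}\label{sec:safe}
Now let $\C$ be general and $\mu$ known. Like \citet{LDL21}, we assume that a strictly safe linear controller is available. After the substitution of Section~\ref{sec:prelim}, it is the zero input. Thus, writing $x_t^\circ$ for the state under zero inputs, we assume that for some $\sigma>0$, almost surely,
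\begin{equation}\label{eq:margin}
(x_t^\circ,0)+e\in\C\qquad\text{for all }t\ge1\text{ and all pairs $e$ with }\norm e\le\sigma .
\end{equation}
\safe averages over the padding: $g_j(h)=\sum_{t\in I_j}\E_{\xi\sim\mu^{2m}}\,\widehat g_t(h;\pi_j,\xi)$. Its policies are therefore nonrandom.

Each $\pi_j$ is safe, but switching from $\pi_{j-1}$ to $\pi_j$ may not be. For linear policies, \citet{LDL21} solve this problem with a small fixed buffer zone. That argument is unavailable here, because consecutive policies are close only in $L^2$ and can differ greatly on rare contexts. We instead shrink the input by a factor $1-\theta_t$ and adapt the buffer $\theta_t$ to the realized trajectory, in the spirit of reference governors \citep{GDK17,NAM26}. Let
\[
b=\frac{(1-\rho)\sigma}{\sigma+4\kappa X}\in(0,1),
\]
and suppose that $T\ge1/b$. Let $N$ be the largest integer for which $\tmin=(1+b)^{-N}$ is at least $1/(bT)$, and take $n=\max\{2m,2N+1\}=O(\log T)$.

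\procbox{\textbf{Adaptive buffer}\\
Start from buffer $\theta_{H+m}=1$ and active index $a_{H+m}=1$. In round $t\in I_j$, apply the first rule whose condition holds:
\begin{enumerate}
\item \emph{Lower:} if $a_{t-1}=j$, set $a_t=j$ and $\theta_t=\max\{\tmin,\theta_{t-1}/(1+b)\}$.
\item \emph{Switch:} if $(1-\theta_{t-1})\|x_t^{\pi_j}(w)-x_t^{\pi_{j-1}}(w)\|\le bX\theta_{t-1}$, set $a_t=j$ and $\theta_t=\theta_{t-1}$.
\item \emph{Raise:} otherwise, set $a_t=a_{t-1}$ and $\theta_t=(1+b)\theta_{t-1}$.
\end{enumerate}
Play $u_t=(1-\theta_t)\,\pi_{a_t}(w_{t-H:t-1})$.}

The following theorem is our main result.

\begin{theorem}\label{thm:safe}
Under condition \eqref{eq:margin}, \safe is safe. Moreover:
\begin{enumerate}
\item[(a)] With $H=m+\lceil\sqrt{mT}\rceil$ and the constant step size, every safe controller $\K$ satisfies
\[
R_T(\K)\le O\bigl(\sqrt{T\log T}\bigr)+2G\Delta_T(\K).
\]
\item[(b)] With any $H$, the regret against every safe controller with memory $H$ is $O(\sqrt{T\log T}+H)$ for the constant step size, and $O(\log^2T+H)$ for the decreasing step sizes.
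\end{enumerate}
\end{theorem}

Appendix~\ref{app:robust} extends the guarantee from almost sure safety to safety under every disturbance sequence in a given set, as required by \citet{LDL21}. Appendix~\ref{app:lower} shows that the number of oracle calls made by \replay is close to the minimum possible.

\section{Analysis}\label{sec:analysis}
We first establish three lemmas that apply to both variants. They reduce each theorem to a bound on how closely the learner tracks its simulated trajectory.

The first lemma is the counterpart of the ghost-sample identity of \citet{NO20}. The ghost loss involves the policy at $m+1$ overlapping contexts. Shift invariance lets us move all of them to a single one.

\begin{lemma}\label{lem:ghost}
For any fixed $\pi,\pi^*\in\Pi_H$ and $\xi\sim\mu^{2m}$,
\[
L_t(\pi)-L_t(\pi^*)\le\E_\xi\ip{\widehat g_t(\cdot\,;\pi,\xi)}{\pi-\pi^*}_\mu-\frac\alpha2\norm{\pi-\pi^*}_\mu^2 .
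\]
\end{lemma}
\begin{proof}
Write $y_s^\pi=y_s^\pi(Z)$ and $v_s=(\pi-\pi^*)(Z_{s-H:s-1})$. Then $y_0^\pi-y_0^{\pi^*}=\bigl(\sum_{k=1}^mA^{k-1}Bv_{-k},\,v_0\bigr)$, so \eqref{eq:convex} gives
\[
c_t(y_0^\pi)-c_t(y_0^{\pi^*})\le\ip{\nabla_uc_t(y_0^\pi)}{v_0}+\sum_{k=1}^m\ip{(A^{k-1}B)^\top\nabla_xc_t(y_0^\pi)}{v_{-k}}-\frac\alpha2\norm{v_0}^2 .
\]
Shifting $Z$ by $k$ positions shows that $(y_0^\pi,v_{-k})$ and $(y_k^\pi,v_0)$ have the same law. The inner products thus have total expectation $\E\ip{\widehat g_t(Z_{-H:-1};\pi,\xi)}{v_0}$, where $\xi=(Z_{-H-m:-H-1},Z_{0:m-1})$. This padding has law $\mu^{2m}$ and is independent of $Z_{-H:-1}$, which proves the claim.
\end{proof}

Let $J$ be the number of complete epochs, let $I=I_1\cup\dots\cup I_J$, and let $j(t)$ be the epoch containing $t$. Set $\Lambda=GD\Gamma\sqrt{nT}$ for the constant step size and $\Lambda=nG^2\Gamma^2(1+\log T)/\alpha$ for the decreasing ones. Since $nJ\le T$, both choices satisfy
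\begin{equation}\label{eq:steps}
(nG\Gamma)^2\sum_{j=1}^J\eta_j\le\Lambda .
\end{equation}
The next lemma is the usual analysis of gradient descent \citep{Zin03,HAK07}, applied to the right-hand side of Lemma~\ref{lem:ghost}.

\begin{lemma}\label{lem:ogd}
For both variants and every $\pi^*\in\Ps$, we have $\E\sum_{t\in I}\bigl(L_t(\pi_{j(t)})-L_t(\pi^*)\bigr)\le\Lambda$.
\end{lemma}
\begin{proof}
Let $r_j=\norm{\pi_j-\pi^*}_\mu^2$. Projections are nonexpansive and $\norm{g_j}_\mu\le nG\Gamma$, so
\[
\ip{g_j}{\pi_j-\pi^*}_\mu\le\frac{r_j-r_{j+1}}{2\eta_j}+\frac{\eta_j}2(nG\Gamma)^2 .
\]
In \replay, $\pi_j$ is a function of $w_{1:(j-1)n}$ and hence independent of the padding in $g_j$. In \safe, the padding is averaged out. In both cases, Lemma~\ref{lem:ghost} and \eqref{eq:steps} bound the quantity of interest by
\[
\E\sum_{j=1}^J\Bigl(\frac{r_j-r_{j+1}}{2\eta_j}-\frac{\alpha n}2r_j\Bigr)+\frac\Lambda2 .
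\]
For the constant step size, the sum is at most $D^2/(2\eta_1)=\Lambda/2$. For the decreasing step sizes, it telescopes to $-\alpha nJr_{J+1}/2\le0$.
\end{proof}

The third lemma replaces the comparator by a safe policy. The inputs of a general controller need not be close to those of any policy in $\Pi_H$. Convexity nevertheless yields a policy whose \emph{costs} are almost as low. We construct it in Appendix~\ref{app:compare} by averaging conditional expectations of the inputs over time and over window lengths.

\begin{lemma}\label{lem:compare}
Let $\K$ be a safe controller. Put $\chi=1$ if $\C=\R^d\times U$, and otherwise assume \eqref{eq:margin} and put $\chi=1+D\Gamma/\sigma$. In each of the following cases there is a $\pi^*\in\Ps$ for which $\sum_{t\in I}\bigl(L_t(\pi^*)-\E c_t(y_t^\K)\bigr)$ is at most
\begin{enumerate}
\item[(a)] $\chi G\bigl(D\Gamma m\,(1+\frac T{H-m})+(m+1)X\bigr)+2G\Delta_T(\K)$, if $H>m$;
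\item[(b)] $\chi G(D\Gamma+X)$, if $\K$ has memory $H$.
\end{enumerate}
\end{lemma}

To combine the lemmas, define the tracking error
\[
\Err=\E\sum_{t\in I}\bigl\|y_t-y_t^{\pi_{j(t)}}(w)\bigr\| .
\]
For $t\in I_j$ we have $t-H-m>(j-1)n$, so the window $w_{t-H-m:t-1}$ is independent of $\pi_j$. It can therefore be exchanged for the ghost sample, which gives $\E c_t(y_t^{\pi_j}(w))=\E L_t(\pi_j)$. At most $H+m+n-1$ rounds lie outside $I$, and each contributes at most $GD\Gamma$ to the regret. By Lemma~\ref{lem:ogd}, every $\pi^*\in\Ps$ thus satisfies
\begin{equation}\label{eq:master}
R_T(\K)\le GD\Gamma(H+m+n-1)+G\Err+\Lambda+\sum_{t\in I}\bigl(L_t(\pi^*)-\E c_t(y_t^\K)\bigr).
\end{equation}
It remains to bound $\Err$. We use the convention $\eta_0=0$.

\subsection{Proof of Theorem~\ref{thm:replay}}
By \eqref{eq:replay}, the values of $\pi_j$ and $\pi_{j-1}$ differ by at most $\eta_{j-1}nG\Gamma$ at each context. For $t\in I_j$, each of the preceding $m$ inputs was produced by one of these two policies. Together with \eqref{eq:trunc}, this gives
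\[
\|y_t-y_t^{\pi_j}(w)\|\le X/T+\eta_{j-1}nG\Gamma^2 .
\]
Summing over $t$ and using \eqref{eq:steps}, we obtain $G\Err\le GX+\Lambda$.

In part (a), we have $H+m+n-1\le\sqrt{mT}+4m$, $\Lambda=GD\Gamma\sqrt{2mT}$ and $mT/(H-m)\le\sqrt{mT}$. Inequality \eqref{eq:master} and Lemma~\ref{lem:compare}(a) yield
\[
R_T(\K)\le GD\Gamma\bigl((2+2\sqrt2)\sqrt{mT}+5m\bigr)+(m+2)GX+2G\Delta_T(\K),
\]
which implies the claim. Part (b) follows from \eqref{eq:master} and Lemma~\ref{lem:compare}(b), since $n=2m=O(\log T)$. \qed

\subsection{Proof of Theorem~\ref{thm:safe}}
All simulated trajectories in this proof are evaluated on $w$, with $w_0=0$. We first describe the buffer, then prove safety, and finally bound $\Err$.

\paragraph{The buffer.} The switching test always passes when $\theta_{t-1}=1$. Hence $\theta_t$ stays on the levels $(1+b)^{-i}$ with $0\le i\le N$. In the first epoch, it descends from $1$ to $\tmin$. Suppose that epoch $j\ge2$ starts with buffer $\tmin$ and active index $j-1$. There are then at most $N$ raises, one switch, and at most $N$ steps back down to $\tmin$. Since $n\ge2N+1$, induction shows that every complete epoch $j$ ends with buffer $\tmin$ and active index $j$.

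\paragraph{Safety.} The first $H+m$ rounds are safe by \eqref{eq:margin}. For $t\ge H+m$, define
\[
e_t=x_t-(1-\theta_t)x_t^{\pi_{a_t}}-\theta_tx_t^\circ ,
\]
so that
\begin{equation}\label{eq:mix}
y_t=(1-\theta_t)\,y_t^{\pi_{a_t}}+\theta_t\,\bigl(x_t^\circ+e_t/\theta_t,\,0\bigr).
\end{equation}
The policies are nonrandom elements of $\Ps$, so almost surely $y_t^{\pi_j}\in\C$ for all $j$ and all $t>H+m$. By \eqref{eq:margin} and convexity, it suffices to prove that $\norm{e_t}\le\sigma\theta_t$.

Consider the norm $|x|_*=\sup_{k\ge0}\rho^{-k}\|A^kx\|$, which satisfies $\norm x\le|x|_*\le\kappa\norm x$ and $|Ax|_*\le\rho|x|_*$. We show by induction that $|e_t|_*\le\sigma\theta_t$, starting from $e_{H+m}=0$. Abbreviate $(\theta,\pi)=(\theta_t,\pi_{a_t})$ and $(\theta',\pi')=(\theta_{t+1},\pi_{a_{t+1}})$. The definition of the simulated state gives
\[
Ax_t^\pi+Bu_t^\pi+w_t=x_{t+1}^\pi+A^m(Bu^\pi_{t-m}+w_{t-m}),
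\]
and therefore
\[
e_{t+1}=Ae_t+(1-\theta)A^m(Bu_{t-m}^\pi+w_{t-m})+(\theta'-\theta)(x_{t+1}^\pi-x_{t+1}^\circ)+(1-\theta')(x_{t+1}^\pi-x_{t+1}^{\pi'}).
\]
The second term has Euclidean norm at most $X/T\le bX\theta'$, by the choice of $\tmin$. The third has norm at most $2bX\theta'$, because $|\theta'-\theta|\le b\theta'$. The fourth vanishes unless a switch occurs, in which case the test bounds its norm by $bX\theta'$. Using $\theta\le(1+b)\theta'$ and the definition of $b$, we conclude that
\[
|e_{t+1}|_*\le\bigl(\rho\sigma(1+b)+4\kappa bX\bigr)\theta'\le\bigl(\rho\sigma+b(\sigma+4\kappa X)\bigr)\theta'=\sigma\theta' .
\]

\paragraph{Tracking error.} For $t\in I_j$, let $\gamma_t=\|y_t^{\pi_j}-y_t^{\pi_{j-1}}\|$, and put $Y=2X+D+\sigma$. Since $a_t\in\{j-1,j\}$, identity \eqref{eq:mix} implies
\[
\|y_t-y_t^{\pi_j}\|\le\gamma_t+Y\theta_t .
\]
We now charge the buffer to the gaps $\gamma_t$. In the first epoch, $\sum_t\theta_t\le n\tmin+1/b$. In a later epoch with no raise, the sum equals $n\tmin$. Otherwise, let $s$ be the round of the last raise in the epoch. The test failed in that round, so $\gamma_s>bX\theta_{s-1}$. The highest level of the epoch is $(1+b)\theta_{s-1}$, and each level above $\tmin$ is occupied in at most two rounds. Summing a geometric series gives
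\[
\sum_{t\in I_j}\theta_t\le n\tmin+\frac{2(1+b)^2}b\,\theta_{s-1}\le n\tmin+\frac8{b^2X}\sum_{t\in I_j}\gamma_t .
\]
The maximality of $N$ gives $\tmin\le2/(bT)$, so $\sum_{t\in I}\theta_t\le\frac3b+\frac8{b^2X}\sum_{t\in I}\gamma_t$.

Each context entering $\gamma_t$ has law $\mu^H$, and projections are nonexpansive. Thus, for $t\in I_j$,
\[
\E\gamma_t\le\Gamma\norm{\pi_j-\pi_{j-1}}_\mu\le\eta_{j-1}nG\Gamma^2 .
\]
By \eqref{eq:steps}, it follows that $G\sum_{t\in I}\E\gamma_t\le\Lambda$. Altogether,
\[
G\Err\le\frac{3GY}b+\Bigl(1+\frac{8Y}{b^2X}\Bigr)\Lambda .
\]
Since $m,n=O(\log T)$, we have $\Lambda=O(\sqrt{T\log T})$ for the constant step size and $\Lambda=O(\log^2T)$ for the decreasing ones. Substituting into \eqref{eq:master} and applying the corresponding part of Lemma~\ref{lem:compare} proves (a) and (b). \qed

\section{Discussion}\label{sec:disc}
With i.i.d.\ disturbances, competing with arbitrary safe controllers of small transient has the same regret rate as competing with constant inputs, up to a logarithmic factor. The reason to prefer a linear benchmark is computational: by Theorem~\ref{thm:lower} below, no algorithm with polynomially many oracle calls attains the guarantee of Theorem~\ref{thm:replay}(a). We stress that \safe is stated with exact expectations and projections. Its update is a finite convex program when $\mu$ has finite support, and we make no claim about its running time in general.

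The randomness of the disturbances cannot simply be dropped. Let $x_{t+1}=w_t$, where the $w_t$ are distinct nonzero numbers fixed in advance, and let $c_t(x,u)=\pm u$ with random signs. The state then identifies the round, so a memoryless feedback law can oppose every sign and the regret is linear. Our results thus complement those for restricted classes under adversarial disturbances.

Two questions seem particularly natural. The first is whether \safe can dispense with knowledge of $\mu$. Replaying disturbances still provides the gradients, but the projection onto $\Ps$ depends on $\mu$ once the constraints couple different contexts. The second is whether our dimension-free bounds have analogues under partial observation, where the signals available to the learner are no longer independent and cannot be spliced.

\appendix

\section{Proof of Lemma~\ref{lem:compare}}\label{app:compare}
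We may assume that $I$ is nonempty. In each case we first construct a policy $\pi\in\Pi_H$ such that $y_0^\pi(Z)$ is almost surely within some distance $\delta$ of $\C$. We then shrink $\pi$ to make it safe.

\paragraph{Case (a).} Extend the disturbances to a two-sided i.i.d.\ sequence, and put $u_t^\K=0$ for $t\le0$. For integers $t\le T$ and $r\ge1$, let
\[
f_{t,r}(z)=\E\bigl[u_t^\K\mid w_{t-r:t-1}=z\bigr]\in U,
\]
defined by integrating out the seed and the other disturbances. With $Q=\{1,\dots,T\}\times\{m+1,\dots,H\}$, set
\[
\pi(z_{-H:-1})=\frac1{|Q|}\sum_{(t,r)\in Q}f_{t,r}(z_{-r:-1}),\qquad
\bar y=\frac1{|Q|}\sum_{(t,r)\in Q}\E\bigl[y_t^\K\mid w_{t-r:t-1}=z\bigr]\Big|_{z=Z_{-r:-1}} .
\]
Since $\K$ is safe and $\C$ is closed and convex, $\bar y\in\C$ almost surely. For every round $s$ and every distribution $\nu$, Jensen's inequality and the Lipschitz property give
\begin{equation}\label{eq:jensen}
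\E c_s(\bar y)\le\frac1T\sum_{t=1}^T\E c_s(y_t^\K)\le\E c_s(y_s^\K)+GW_1(\nu_s,\nu)+\frac GT\sum_{t=1}^TW_1(\nu_t,\nu).
\end{equation}

Next we compare $\bar y=(\bar x,\bar u)$ with $y_0^\pi(Z)$. Their input components are equal. For $1\le k\le m<r$, causality and independence imply
\[
\E\bigl[u_{t-k}^\K\mid w_{t-r:t-1}\bigr]=f_{t-k,r-k}(w_{t-r:t-k-1}).
\]
The left-hand side of \eqref{eq:trunc} is at most $X/T$ for $t>m$, and with our extension it is at most $X$ for $t\le m$. Taking conditional expectations and averaging over $Q$, we find that
\[
\Bigl\|\bar x-\sum_{k=1}^mA^{k-1}(B\bar u_k+Z_{-k})\Bigr\|\le\frac{(m+1)X}T,\qquad
\bar u_k:=\frac1{|Q|}\sum_{(t,r)\in Q-(k,k)}f_{t,r}(Z_{-k-r:-k-1}).
\]
The input $u_{-k}^\pi(Z)$ is the same average as $\bar u_k$, taken over $Q$ instead of $Q-(k,k)$. These two rectangles have equal size, and at most a fraction $k/T+k/(H-m)$ of either lies outside the other. Pairing the unmatched terms gives $\|\bar u_k-u_{-k}^\pi(Z)\|\le Dm\bigl(\frac1T+\frac1{H-m}\bigr)$. Hence, almost surely,
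\[
\|\bar y-y_0^\pi(Z)\|\le\delta:=D\Gamma m\Bigl(\frac1T+\frac1{H-m}\Bigr)+\frac{(m+1)X}T .
\]
Summing \eqref{eq:jensen} over $s\in I$ and optimizing $\nu$ yields
\[
\sum_{s\in I}\bigl(L_s(\pi)-\E c_s(y_s^\K)\bigr)\le GT\delta+2G\Delta_T(\K).
\]

\paragraph{Case (b).} Take $\pi$ from the definition of memory. By \eqref{eq:trunc}, almost surely $\|y_t^\K-y_t^\pi(w)\|\le\delta:=(D\Gamma+X)/T$ for $t\in I$. For such $t$, the pair $y_t^\pi(w)$ has the law of $y_0^\pi(Z)$. Thus $y_0^\pi(Z)$ is almost surely within $\delta$ of $\C$, and $\sum_{t\in I}(L_t(\pi)-\E c_t(y_t^\K))\le GT\delta$.

\paragraph{Restoring safety.} If $\C=\R^d\times U$, take $\pi^*=\pi$. Otherwise, let $\theta=\delta/(\delta+\sigma)$ and $\pi^*=(1-\theta)\pi$. Write $y_0^\pi(Z)=y+e$ with $y\in\C$ and $\norm e\le\delta$. Since the simulated pair is affine in the policy,
\[
y_0^{\pi^*}(Z)=(1-\theta)y+\theta\bigl(y_0^{0}(Z)+\sigma e/\delta\bigr).
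\]
The pair $y_0^0(Z)$ of the zero policy has the law of $(x_{m+1}^\circ,0)$, so \eqref{eq:margin} shows that $\pi^*\in\Ps$. Finally, $L_t(\pi^*)-L_t(\pi)\le G\theta D\Gamma\le G\delta D\Gamma/\sigma$. This replaces $GT\delta$ by $\chi GT\delta$ in both cases. \qed

\section{The oracle complexity of competing with nonlinear policies}\label{app:lower}
Here the learner's only access to the costs is an oracle that returns a value and a subgradient at a point of $\R^d\times U$. Its other computations are free.

\begin{theorem}\label{thm:lower}
Let $H\ge1$, $k\ge2$ and $T\ge42H^3$ be integers. There is a system of dimension polynomial in $H$ and $k$, with $A=0$, $\norm B=G=D=W=1$, $\C=\R^d\times U$ and a known $\mu$, with the following property. For every randomized learner making fewer than $k^H$ oracle calls in total, there are costs $c_1=\dots=c_T$ and a controller $\K$ with memory $H$ and $\Delta_T(\K)=O(H)$ such that
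\[
R_T(\K)\ge\frac T{180H^{5/2}\sqrt k}.
\]
\end{theorem}

For $H=T^{o(1)}$, regret $\widetilde O(\sqrt T)$ against memory $H$ therefore requires $T^{(1-o(1))H}$ calls, while \replay makes $\widetilde O(T^{H+1})$. Taking $k=2$ and $H=\lfloor T^{1/6}\rfloor$ shows that, for large $T$, the guarantee of Theorem~\ref{thm:replay}(a) requires $2^{\lfloor T^{1/6}\rfloor}$ calls. The proof hides a symbol by recursive secret sharing \citep{Sha79}, and uses convex penalties to imitate the sum-check protocol \citep{LFKN92}.

\begin{proof}
\emph{The hidden labeling.} By Bertrand's postulate there is a prime $q$ with $2Hk<q\le4Hk$. Let $\F$ be the field with $q$ elements and $\F^*=\F\setminus\{0\}$. Consider the tree of words of length at most $H$ over $\F^*$. A labeling $s$ of its nodes by elements of $\F$ is \emph{valid} if each internal node $\lambda$ has a polynomial $f_\lambda$ of degree less than $k$ with $f_\lambda(0)=s(\lambda)$ and $f_\lambda(i)=s(\lambda i)$ for $i\in\F^*$. For a leaf $\lambda$, let $f_\lambda$ be the constant $s(\lambda)$. Valid labelings form a vector space, from which we draw $s$ uniformly.

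For any set of fewer than $k^H$ leaves, some valid labeling vanishes on the set and has root label $1$. This is trivial for height zero. For the induction step, at most $k-1$ subtrees of the root contain $k^{H-1}$ or more leaves of the set. Choose $f$ of degree less than $k$ that vanishes at their indices and has $f(0)=1$. Label these subtrees by zero, and label each other subtree $i$ by $f(i)$ times the labeling given by induction.

Now suppose that a deterministic procedure adaptively reads fewer than $k^H$ leaf labels. Given its transcript, adding a multiple of the above labeling, chosen for the leaves it read, preserves the transcript and shifts the root label. The root label is therefore uniform and independent of the transcript.

\emph{The system.} Associate with each polynomial $f$ of degree less than $k$ the array $a_f(i,z)=\mathbf 1\{f(i)=z\}$ on $\F\times\F$. Let $\mathcal P$ be the convex hull of these arrays and zero. An input is $u=(a^0,\dots,a^H,r^1,\dots,r^H)$, where $a^h\in\mathcal P$ and each $r^j$ is a nonnegative vector on $\F^*$ with sum at most one. The dynamics are $x_{t+1}=(u_t,\mathbf e_{i_t})$, where the $i_t$ are independent and uniform on $\F^*$, and $\mathbf e_i$ is a standard basis vector.

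Write a state as $x=(\tilde u,e)$, with components $\tilde a^h$ and $\tilde r^j$ of $\tilde u$, and put $\tilde r^{H+1}=e$. Define
\begin{align*}
\psi_0&=\sum_{j=1}^H\|r^j-\tilde r^{j+1}\|_\infty,\\
\psi_h&=\max_{i\in\F^*,\,z\in\F}\bigl[a^h(0,z)-\tilde a^{h-1}(i,z)-1+e(i)\bigr]_+\qquad(1\le h\le H),\\
\varphi&=\max_{\text{leaves }\lambda}\Bigl[1-a^H(0,s(\lambda))-3\sum_{j=1}^H\bigl(1-r^j(\lambda_j)\bigr)\Bigr]_+ .
\end{align*}
The cost $c=\varphi+\sum_{h=1}^H\psi_h+3H\psi_0$ is convex and nonnegative, and only $\varphi$ depends on $s$. The bracket of a leaf $\lambda$ is positive only if $r^j(\lambda_j)>2/3$ for all $j$. At most one leaf meets this condition, and the query point determines it. For $\varphi$, the oracle uses the gradient of that bracket if it is positive, and zero otherwise. Each call thus reads at most one leaf label. Conditioning on the learner's seed and on the disturbances, we see that the root label is independent of all the learner's inputs.

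\emph{The comparator.} The controller $\K$ plays zero for $t\le H$. Afterwards, it plays $r_t^j=\mathbf e_{i_{t-H+j-1}}$ and $a_t^h=a_{f_\lambda}$ with $\lambda=i_{t-h}\cdots i_{t-1}$. It has memory $H$. From round $H+2$ on, its cost is zero and the law of its state--input pair is constant. In every round its cost is at most $1+H+3H^2$, so its total cost is at most $10H^3$.

\emph{The learner.} Write $\varphi(\tau)$ and $\psi_h(\tau)$ for the learner's penalties in round $\tau$. Fix $t\le T-H$, and let
\[
\lambda^h=i_t\cdots i_{t+h-1},\qquad p_h=\E\,a_{t+h}^h\bigl(0,s(\lambda^h)\bigr)\qquad(0\le h\le H),
\]
where the expectation includes $s$. Independence of the root label gives $p_0\le1/q$. Distinct polynomials of degree less than $k$ agree at no more than $k-1$ points. So, for every $a\in\mathcal P$ and every such polynomial $f$,
\[
\frac1{q-1}\sum_{i\in\F^*}a(i,f(i))\le a(0,f(0))+\frac{k-1}{q-1}.
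\]
The letter $i_{t+h-1}$ is independent of $(s,\lambda^{h-1},u_{t+h-1})$. Choosing $i=i_{t+h-1}$ and $z=s(\lambda^h)=f_{\lambda^{h-1}}(i)$ in the definition of $\psi_h$ therefore gives
\[
p_h\le p_{h-1}+\frac{k-1}{q-1}+\E\psi_h(t+h).
\]
As $q-1\ge2Hk$, it follows that $p_H\le\frac12+\sum_{h=1}^H\E\psi_h(t+h)$.

The vector $\mathbf e_{i_{t+j-1}}$ equals $\tilde r^{H+1}$ in round $t+j$. Apply the triangle inequality along the chain from this vector through $r^H_{t+j},r^{H-1}_{t+j+1},\dots,r^j_{t+H}$. Different values of $j$ use different summands of $\psi_0$ in each round, so
\[
\sum_{j=1}^H\bigl(1-r^j_{t+H}(i_{t+j-1})\bigr)\le\sum_{\tau=t+1}^{t+H}\psi_0(\tau).
\]
Taking the leaf $\lambda^H$ in the definition of $\varphi$, we conclude that
\[
\E\Bigl[\varphi(t+H)+\sum_{h=1}^H\psi_h(t+h)+3\sum_{\tau=t+1}^{t+H}\psi_0(\tau)\Bigr]\ge\frac12 .
\]
When we sum over $t\le T-H$, each $\psi_0(\tau)$ appears at most $H$ times and every other penalty at most once. The learner's expected total cost is thus at least $(T-H)/2$. For some labeling, its regret is then at least $(T-H)/2-10H^3\ge T/4$.

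\emph{Normalization.} Inputs are nonnegative with squared norm at most $3Hq$, so $U$ has diameter at most $D_0=\sqrt{6Hq}$. Both parts of the subgradient have norm at most $4\sqrt H+2H+3H^{3/2}\le G_0:=9H^{3/2}$. Divide states, inputs and disturbances by $D_0$, and divide the cost by $G_0D_0\le45H^{5/2}\sqrt k$. This gives the stated parameters and regret bound, with $\Delta_T(\K)=O(H)$.
\end{proof}

\section{Safety for every disturbance sequence}\label{app:robust}
Let $\mathcal W$ be a known bounded set containing the support of $\mu$, and suppose that \eqref{eq:margin} holds for all disturbance sequences in $\mathcal W$. Call a subset of $\C$ \emph{viable} if, for each of its elements $(x,u)$ and each $w\in\mathcal W$, it contains a pair with state $Ax+Bu+w$. Viability is preserved by unions and convex hulls, and also by closure because $U$ is compact. The largest viable set $\C_\infty$ is therefore closed and convex. This is the usual maximal robust control invariant set, written for state--input pairs.

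If a controller respects $\C$ at all times under all sequences in $\mathcal W$, then the pairs it can reach form a viable set. Such a controller is thus safe for $\C_\infty$. Moreover, perturbing $(x_t^\circ,0)$ by $e$ and playing zero afterwards moves each later state by at most $\kappa\max\{1,\norm B\}\norm e$. Hence $\C_\infty$ satisfies \eqref{eq:margin} with margin $\sigma/(\kappa\max\{1,\norm B\})$.

Run \safe with $\C_\infty$ in place of $\C$, and project each proposed input onto $\{u:(x_t,u)\in\C_\infty\}$. By viability and induction, this set is never empty, so the constraints hold for every sequence in $\mathcal W$. By Theorem~\ref{thm:safe}, the extra projection is almost surely inactive under $\mu$. The regret bounds of that theorem therefore hold against all controllers that respect $\C$ at all times under all sequences in $\mathcal W$.

\end{document}
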